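\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cons}{\mathbin{:}}
\newcommand{\strong}{\sqsubseteq}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pow}{\mathsf{Pow}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Mark}{\mathsf{Mark}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\acc}{\mathsf{acc}}
\newcommand{\rej}{\mathsf{rej}}
\newcommand{\ret}{\mathsf{ret}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Sys}{\mathcal{S}}

\begin{document}

\title{Weak Subsumption with One Strong Constraint:\\
Decidability and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
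M\"uller and Niehren avoid the undecidability of semi-unification by
replacing the usual, strong instance relation between trees with a weak
one. We ask what happens if a single constraint keeps its strong meaning.
In the presence of equations, both weak constraints alone and one strong
constraint alone can be decided in polynomial time. We show that
satisfiability of their conjunction is EXPTIME-complete over finite
trees, $\Sigma^0_1$-complete over rational trees, and $\Pi^0_1$-complete
over arbitrary trees. The lower bounds need equations, one weak and one
strong constraint, and a signature with a binary symbol and a constant.
On the positive side, satisfiability over finite trees and over arbitrary
trees is decidable for any number of strong constraints, provided that
these and the equations have a finite solution. Hence, over finite trees,
every decidable fragment of semi-unification stays decidable when weak
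constraints are added.
\end{abstract}

\section{Introduction}

M\"uller and Niehren \cite{MN} define two kinds of instances of a tree
with holes. A \emph{strong} instance fills all occurrences of a hole with
the same tree. A \emph{weak} instance fills each occurrence separately.
Strong instance constraints express parametric polymorphism, and solving
them is the undecidable semi-unification problem. M\"uller and Niehren
therefore base their type diagnosis on weak instance constraints, which
they solve over infinite trees.

This gives up parametricity at every application in a program. It is
natural to ask how much of it can be restored, by reading some
constraints strongly and the others weakly. Two strong constraints are
undecidable on their own over finite trees \cite{KTU,Dud}. One strong
constraint is \emph{uniform} semi-unification, which is in P \cite{KMNS}.
So the case to settle is one strong constraint among weak ones. Our
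answer is the last row of the following table. Equations are allowed
throughout, the supply of holes is infinite, and the signature contains a
binary symbol and a constant.
\begin{center}
\begin{tabular}{l|ccc}
 & finite trees & rational trees & arbitrary trees\\ \hline
weak only & in P & in P & in P\\
one strong only & in P & in P & in P\\
weak and one strong & EXPTIME-complete & $\Sigma^0_1$-complete &
$\Pi^0_1$-complete
\end{tabular}
\end{center}
In the semantics of \cite{MN}, then, a single unrestricted strong
constraint already destroys decidability. Over finite trees the situation
is the opposite. There, weak constraints can be added to \emph{any}
decidable fragment of semi-unification, such as the acyclic fragment
behind ML typability \cite{KTUml}, although the complexity may go up.

\paragraph{Mixed Constraints.}
A small example shows how the two relations interact. We write
$s\subseteq t$ if $s$ is a weak instance of $t$, and $s\strong t$ if it is
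a strong one. The colon is a binary list constructor, and $a,b$ are
ground trees with different root symbols. Consider
\[
  x\subseteq z\cons x \quad\wedge\quad a\cons x\strong x
  \quad\wedge\quad b\cons x\subseteq x .
\]
The first conjunct makes $x$ an infinite list
$h_1\cons h_2\cons\cdots$. The second provides a substitution $\rho$ with
$\rho(h_1)=a$ and $\rho(h_{i+1})=h_i$. By the third, $h_1$ has the
instance $b$ as well as $a$, so it is a hole. Then every $h_i$ is a hole.
These holes are distinct, since $i$ is the least $n$ with
$\rho^n(h_i)=a$. Conversely, a list of distinct holes for $x$ and a hole
for $z$ form a solution. Thus the constraint is satisfiable but has no
rational solution, which cannot happen in the first two rows of the
table.

The exponent of $\rho$ acts as a counter here, and a weak constraint
between lists imposes a condition on all counter values at once. Paths
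inside the list elements will supply a stack. The counter is unreliable,
because $\rho^{n+1}(t)$ inherits all the structure of $\rho^n(t)$, so our
reductions have to detect its errors.

\paragraph{Related Work.}
Weak subsumption is due to D\"orre \cite{Doerre}, who decided it in
polynomial time for feature graphs. M\"uller, Niehren and Podelski
\cite{MNP} obtained cubic time through ordering constraints over feature
trees. Semi-unification is undecidable over finite trees \cite{KTU},
already with two inequalities \cite{Dud}, and over rational trees
\cite{DR}. Uniform semi-unification was shown decidable by Henglein
\cite{Henglein}, among others, and polynomial by Kapur, Musser, Narendran
and Stillman \cite{KMNS}. We know of no earlier work on conjunctions of
weak and strong constraints.

We borrow several ideas. Our algorithm unrolls strong constraints as in
Mycroft's iteration \cite{Mycroft}. Its analysis counts applications of
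the matching substitution as in \cite{KMNS}, and uses the size argument
behind the extended occurs check \cite{Henglein}. The agreement of weak
and strong instances on linear trees also underlies left-linear
semi-unification \cite{KTUlin}. Detecting counter errors by recording
operations on a stack and undoing them is the method of Schmitz and
Zetzsche \cite{SZ}. For rational trees we combine it with a budget that
grows only after an error-free simulation, as in boundedness proofs for
lossy counter machines \cite{Mayr}. The EXPTIME lower bound starts from
the countdown games of \cite{JLS}.

\paragraph{Plan of the Paper.}
Section~\ref{sec:constraints} defines mixed constraints and treats the
two kinds separately. Section~\ref{sec:iteration} gives a procedure which
eliminates strong constraints but need not terminate.
Section~\ref{sec:algorithm} turns it into an exponential algorithm for
one strong constraint over finite trees. Section~\ref{sec:encoding}
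encodes a counter and a stack, and Section~\ref{sec:hardness} derives the
completeness results. Section~\ref{sec:outlook} lists open questions.

\section{Constraints and Semantics}
\label{sec:constraints}

We fix a signature containing a constant $a$ and a binary symbol, written
$s\cons t$ and associated to the right. We put $b=a\cons a$. \emph{Trees}
are finite or infinite trees over this signature and a countably infinite
set of \emph{holes}. A tree is \emph{rational} if it has finitely many
distinct subtrees. The subtree of $t$ at position $\pi$ is $t/\pi$. We
define
\[
\begin{array}{lcl}
s\strong t & \text{iff} & s=\rho(t)\text{ for some substitution $\rho$ of
 trees for holes},\\
s\subseteq t & \text{iff} & \text{every function symbol in $t$ occurs at
 the same position in $s$}.
\end{array}
\]
In the notation of \cite{MN} these say $s\in\mathsf{Inst}'(t)$ and
$\mathsf{Inst}(s)\subseteq\mathsf{Inst}(t)$. The first implies the second,
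and the converse holds if no hole occurs twice in $t$. The \emph{shape}
$|t|$ is obtained by renaming all holes of $t$ to a fixed hole $\bullet$.
The relation $\subseteq$ depends only on shapes, and is a partial order
on them.

\emph{Constraints} are given by
\[
 \phi,\psi \;::=\; x=y \;\mid\; x=f(\bar y) \;\mid\; x\subseteq y
 \;\mid\; x\strong y \;\mid\; \phi\wedge\psi .
\]
We speak of \emph{equations}, \emph{weak atoms} and \emph{strong atoms}.
The \emph{strong part} of $\phi$ consists of its equations and strong
atoms. A \emph{solution} $\sigma$ assigns trees to the variables so that
all atoms hold. Each strong atom has its own witnessing substitution. A
constraint is \emph{satisfiable} if it has a solution, and
\emph{finitely} or \emph{rationally satisfiable} if it has one whose
values are finite or rational.

Nested terms abbreviate new variables with equations. We assume that each
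variable $x$ has at most one equation $x=f(\bar y)$, and call $x$
\emph{defined} if it has one. This can be arranged with new variables and
equations $x=x'$. Any number of weak atoms can be merged into one, since
$s\subseteq t\wedge s'\subseteq t'$ is equivalent to
$s\cons s'\subseteq t\cons t'$.

The next proposition is essentially known \cite{Doerre,MNP}. We include a
proof for constructor trees.

\begin{proposition}\label{prop:weak}
For constraints without strong atoms, satisfiability and finite
satisfiability are in P, and satisfiability implies rational
satisfiability.
\end{proposition}

\begin{proof}
It suffices to look for shapes, so we replace $x=y$ by two weak atoms.
Close the weak atoms under reflexivity, transitivity, and the rule that
$x\subseteq y$, $x=f(\bar x)$ and $y=f(\bar y)$ yield all
$x_i\subseteq y_i$. Form an automaton on the variables, with an
$\eps$-move from $x$ to $y$ for each $x\subseteq y$, and an $i$-move from
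$x$ to $x_i$ for each $x=f(\bar x)$. Let $\Lambda(x,\pi)$ be the set of
symbols defining the variables reachable from $x$ by reading $\pi$.

In any solution, each symbol of $\Lambda(x,\pi)$ stands at position $\pi$
of $x$. So all sets $\Lambda(x,\pi)$ must have at most one element, which
can be tested in the product of the automaton with itself. If they do,
let $\sigma(x)$ be the shape whose function symbols are exactly those
given by $\Lambda(x,\cdot)$. It is rational by the subset construction.
The weak atoms hold, and so does each $x=f(\bar x)$, because the closure
ensures $\Lambda(x,i\pi)=\Lambda(x_i,\pi)$. A finite solution exists iff
$\sigma$ is finite, that is, iff no cycle of the automaton contains a
move other than an $\eps$-move.
\end{proof}

Now let $E$ be a conjunction of equations. Finite satisfiability of
$E\wedge x\strong y$ is uniform semi-unification, and is in P
\cite{KMNS}. (An equation $s=t$ is absorbed by requiring the witness to
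map a new variable to both $s$ and $t$.) Whenever there is just one
strong atom, with solution $\sigma$ and witness $\rho$, we write
\[
   s[n]=\rho^n(\sigma(s))
\]
for any term $s$. Note that $s[n+1]\subseteq s[n]$.

\begin{proposition}\label{prop:strong}
If $E\wedge x\strong y$ is satisfiable, then $E\wedge x=y$ is rationally
satisfiable.
\end{proposition}

\begin{proof}
For each variable $z$, the shapes $|z[n]|$ only gain function symbols as
$n$ grows, so they have a limit. The limits satisfy $E$, and they satisfy
$x=y$ because $x[n]=y[n+1]$. Apply Proposition~\ref{prop:weak}.
\end{proof}

Since $x=y$ implies $x\strong y$, this completes the first two rows of
the table.

\section{An Iterative Solution}
\label{sec:iteration}

Let $\phi=E\wedge W\wedge\bigwedge_{j=1}^r x_j\strong y_j$, where $E$
contains the equations and $W$ the weak atoms, and let $Z$ be its set of
variables. For $L\geq0$, take a copy $z^w$ of each $z\in Z$ for every
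word $w\in\{1,\dots,r\}^*$ of length at most $L$, with $z^\eps=z$. The
\emph{unrolling} $U_L$ and the \emph{weakening} $\psi_L$ are
\[
 U_L=\bigwedge_{|w|\le L}E^w\;\wedge\bigwedge_{|w|<L,\ j\le r}
 x_j^w=y_j^{wj},
 \qquad
 \psi_L=U_L\wedge W\wedge\bigwedge_{j\le r}x_j\subseteq y_j .
\]
If $\sigma$ solves the strong part with witnesses $\rho_1,\dots,\rho_r$,
then
\begin{equation}\label{eq:extend}
  z^{j_1\cdots j_n}\;\mapsto\;\rho_{j_1}\cdots\rho_{j_n}\sigma(z)
\end{equation}
solves $U_L$. If $\sigma$ is finite, we choose $\rho_j$ to fix all holes
outside $\sigma(y_j)$, and then (\ref{eq:extend}) is finite too.

When $U_L$ has a finite solution, let $\mu_L$ be its most general
unifier, and $\theta_L$ the restriction of $\mu_L$ to $Z$. The
transformations of unification which compute $\mu_L$ are valid for
arbitrary trees. So every solution of $U_L$, finite or not, has the form
$\tau\mu_L$. We call $L$ \emph{final} if $U_L$ has a finite solution and
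$\theta_L$ satisfies the strong atoms of $\phi$. Unification and matching
on acyclic graphs \cite{PW} test this in time polynomial in the size of
$U_L$ and $\phi$.

\begin{lemma}\label{lem:final}
The strong part of $\phi$ is finitely satisfiable iff some $L$ is final.
\end{lemma}

\begin{proof}
If $L$ is final, then $\theta_L$ is a finite solution. Conversely, let
$\sigma$ be one. By (\ref{eq:extend}) all $\theta_L$ exist. Viewed as
tuples of trees, both $\sigma$ and $\theta_{L+1}$ are strong instances of
$\theta_L$. A finite tuple of finite trees has finitely many
generalisations up to renaming. So $\theta_L$ and $\theta_{L+1}$ agree up
to renaming for some $L$. For each $j$, the map
$z^w\mapsto\mu_{L+1}(z^{jw})$ solves $U_L$. Hence
\[
 \theta_{L+1}(x_j)=\mu_{L+1}(y_j^{\,j})\strong\theta_L(y_j)
 \strong\theta_{L+1}(y_j),
\]
and $L+1$ is final.
\end{proof}

At a final stage the strong atoms force no further equalities, however
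the remaining holes have to be filled.

\begin{lemma}\label{lem:transfer}
Let $L$ be final. Then $\phi$ is satisfiable iff $\psi_L$ is, and $\phi$
is finitely satisfiable iff $\psi_L$ is.
\end{lemma}

\begin{proof}
A solution of $\phi$ extends to one of $\psi_L$ by (\ref{eq:extend}).
Conversely, let $\tau\mu_L$ solve $\psi_L$. Consider the trees $\tau(v)$,
where $v$ ranges over the holes in the values of $\mu_L$. Rename the hole
occurrences in these trees so that no hole occurs twice in the whole
family, and call the result $\tau'$. Put $\sigma=\tau'\theta_L$. It
satisfies $E$ because $\theta_L$ does. It has the same shapes as
$\tau\theta_L$, so it satisfies $W$ and all $x_j\subseteq y_j$, and it is
finite if $\tau\mu_L$ is.

Fix $j$, and let $\theta_L(x_j)=\rho\,\theta_L(y_j)$. If a hole $v$
stands at position $\pi$ of $\theta_L(y_j)$, then
\[
   \tau'(\rho(v))=\sigma(x_j)/\pi\;\subseteq\;\sigma(y_j)/\pi=\tau'(v).
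\]
As no hole is repeated in the family $\tau'(v)$, a single substitution
$\rho'$ satisfies $\rho'\tau'(v)=\tau'\rho(v)$ for all these $v$. Thus
$\rho'\sigma(y_j)=\tau'\rho\,\theta_L(y_j)=\sigma(x_j)$.
\end{proof}

\begin{theorem}[Transfer]\label{thm:transfer}
For constraints whose strong part is finitely satisfiable, both
satisfiability and finite satisfiability are decidable. Consequently, if
finite satisfiability is decidable for a class of strong parts, then it
is decidable for all constraints with strong part in that class.
\end{theorem}

\begin{proof}
Search for a final $L$, which exists by Lemma~\ref{lem:final}, and apply
Lemma~\ref{lem:transfer} and Proposition~\ref{prop:weak}. For the second
claim, test the strong part first.
\end{proof}

Without the hypothesis the search may run forever, even on a satisfiable
constraint. For $y=h\cons x\wedge x\strong y$, the tree $\theta_L(y)$ is
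a list of $L+1$ distinct holes followed by a further hole, and no $L$ is
final. Lists of this kind are the source of undecidability in
Section~\ref{sec:hardness}.

\section{Algorithm for One Strong Atom}
\label{sec:algorithm}

We now bound the search when $\phi$ has one strong atom $x\strong y$. Let
$k=|Z|$. The variables of $U_L$ are written $z^n$, with \emph{level}
$n\in\{0,\dots,L\}$. Until the end of Lemma~\ref{lem:bound} we assume that
the strong part has a finite solution $\sigma$, with a witness $\rho$
that maps holes to finite trees.

Let $\sim_L$ be the least equivalence on the variables of $U_L$ which
contains its equations between variables and is closed under
\emph{decomposition}: if $u^m\sim_L v^n$, and $u=f(\bar u)$ and
$v=f(\bar v)$ are in $E$, then $u_i^m\sim_L v_i^n$ for all $i$. As usual
\cite{PW}, every solution of $U_L$ is constant on the classes, and
$\mu_L$ maps the classes without a defined variable to distinct holes. We
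have ${\sim_L}\subseteq{\sim_{L+1}}$, and derivations can be shifted:
\begin{equation}\label{eq:shift}
  u^m\sim_L v^n \quad\text{implies}\quad u^{m+d}\sim_{L+d}v^{n+d}
  \qquad(d\ge0).
\end{equation}

\begin{lemma}\label{lem:jump}
There is a number $B$ with $1\le B\le 2^{2k^2}$ such that, for all $L$,
if $u^m\sim_L v^n$ then $u^m\sim_{L+2B}v^{n'}$ for some $n'\le m+2B$.
\end{lemma}

\begin{proof}
Let $O_L(u,v)=\{n-m\mid u^m\sim_L v^n\}$ be the set of \emph{offsets}. If
$u^m\sim_L v^n$ and $v^{m'}\sim_L z^{n'}$, then
$u^{m+m'}\sim_{2L}v^{n+m'}\sim_{2L}z^{n+n'}$ by (\ref{eq:shift}). Hence
\begin{equation}\label{eq:sum}
  O_L(u,v)+O_L(v,z)\subseteq O_{2L}(u,z).
\end{equation}
Let $c_L(u,v)$ be the number of elements of $O_L(u,v)$, truncated at $2$.
These numbers are nondecreasing in $L$, and their sum is at most $2k^2$.
So $c_B=c_{2B}$ for some power of two $B\le2^{2k^2}$.

Relate $u^m$ to $v^n$ if
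\begin{equation}\label{eq:rel}
   c_B(u,v)=2 \quad\text{or}\quad O_B(u,v)=\{n-m\}.
\end{equation}
This holds whenever $n-m\in O_B(u,v)$. So the relation is reflexive and
contains the equations between variables of every $U_L$. It is symmetric.
It is closed under decomposition, since there
$O_B(u,v)\subseteq O_B(u_i,v_i)$. For transitivity, note that
(\ref{eq:rel}) is unchanged if $B$ is replaced by $2B$, and use
(\ref{eq:sum}). If one summand has at least two elements, so does the
sum, and otherwise the sum consists of the required offset. Hence
$u^m\sim_L v^n$ implies (\ref{eq:rel}), for every $L$.

In the second case of (\ref{eq:rel}) we have $n\le m+B$. In the first,
$O_B(v,u)+O_B(u,v)$ contains a nonzero number, so $v^i\sim_{2B}v^j$ for
some $i<j\le2B$. By (\ref{eq:shift}),
$v^{l}\sim_{L+2B}v^{l-(j-i)}$ whenever $j\le l\le L$. Repeating this
step lowers $n$ below $2B$.
\end{proof}

\begin{lemma}\label{lem:bound}
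Some $L\le 14k^2\,2^{4k^2}$ is final.
\end{lemma}

\begin{proof}
Put $H=2B(k+1)$. There are $k(H+1)$ variables of level at most $H$, and
an equivalence on them can be properly coarsened fewer than $k(H+1)$
times. So there is an $L$ with $H\le L\le H+2Bk(H+1)\le14k^2B^2$ such
that
\begin{equation}\label{eq:stable}
 \text{$\sim_L$ and $\sim_{L+2B}$ agree on the variables of level at most
 $H$.}
\end{equation}
We show that $L$ is final.

Suppose that $m\le 2Bk$ and that the $\sim_L$-class of $u^m$ contains a
defined variable. By Lemma~\ref{lem:jump} and (\ref{eq:stable}), it
contains one of level at most $m+2B$. Choose such a variable as the
\emph{representative} of $u^m$. Let $R$ be the least set which contains
$y^0$ and, whenever a member has a representative $v^n$ with
$v=f(\bar v)$, contains all $v_i^n$.

We claim that all levels in $R$ are at most $2Bk$. Let
$z_1^{n_1},z_2^{n_2},\dots$ be the successive representatives used to
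reach a member of $R$, and put $n_0=0$. Then $n_{j+1}\le n_j+2B$. For
$1\le i<j$, the finite tree $z_j[n_j]$ is a proper subtree of
$z_i[n_i]$. A substitution never decreases size, so $z_i=z_j$ implies
$n_j<n_i$. The indices $j\ge1$ at which $n_j$ exceeds all earlier levels
therefore carry distinct variables $z_j$. There are at most $k$ of them,
and each raises the maximum by at most $2B$. This proves the claim. In
particular, a member of $R$ without a representative is mapped to a hole
by $\mu_L$.

For such a member $u^m$ define $\rho_0(\mu_L(u^m))=\mu_L(u^{m+1})$. This
is consistent: if $u^m\sim_L v^n$ with both in $R$, then
$u^{m+1}\sim_L v^{n+1}$ by (\ref{eq:shift}) and (\ref{eq:stable}). The
same identity holds for all $u^m\in R$, by induction on the size of
$\mu_L(u^m)$. Indeed, if the representative is $v^n$ with $v=f(\bar v)$,
then $n\le 2Bk$ by the argument above, so again
$u^{m+1}\sim_L v^{n+1}$, and
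\[
 \rho_0\mu_L(u^m)=f(\dots,\rho_0\mu_L(v_i^n),\dots)
 =f(\dots,\mu_L(v_i^{n+1}),\dots)=\mu_L(v^{n+1})=\mu_L(u^{m+1}).
\]
For $y^0$ this gives $\rho_0\theta_L(y)=\mu_L(y^1)=\theta_L(x)$.
\end{proof}

\begin{proposition}\label{prop:upper}
Finite satisfiability of constraints with one strong atom is in EXPTIME.
\end{proposition}

\begin{proof}
Test each $L\le14k^2\,2^{4k^2}$ for finality. If none is final, reject,
which is correct by Lemma~\ref{lem:bound}. Otherwise decide $\psi_L$ for
a final $L$, using Lemma~\ref{lem:transfer} and
Proposition~\ref{prop:weak}. The size of $\psi_L$ is polynomial in $L$
and the size of $\phi$.
\end{proof}

\section{Encoding a Counter and a Stack}
\label{sec:encoding}

For the lower bounds we use \emph{links} $\rho(s)=t$, all referring to
the same substitution $\rho$, and regard a solution as a pair
$(\sigma,\rho)$. Links $\rho(s_1)=t_1,\dots,\rho(s_m)=t_m$ amount to the
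single strong atom
$t_1\cons\cdots\cons t_m\strong s_1\cons\cdots\cons s_m$. So every
constraint constructed below can be written with equations, one strong
atom and one weak atom.

\paragraph{Powers.}
With new variables $z,u,u'$ at each step, define
\[
\begin{array}{lcl}
\Pow_0(s,t)&=&(s=t),\\
\Pow_{2c+1}(s,t)&=&\rho(s)=z\;\wedge\;\Pow_{2c}(z,t),\\
\Pow_{2c}(s,t)&=&u=s\cons z\;\wedge\;u'=z\cons t\;\wedge\;\Pow_c(u,u')
 \qquad(c\ge1).
\end{array}
\]
In the last line, $u'[0]=u[c]$ says $z[0]=s[c]$ and $t[0]=z[c]$. By
induction, a pair $(\sigma,\rho)$ extends to a solution of $\Pow_c(s,t)$
iff $t[0]=s[c]$. The values of the new variables are then built with the
list constructor from finitely many trees $s[i]$. The constraint has
$O(\log(c+2))$ atoms. We may therefore use $s[c]$ \emph{as a term}, with
$c$ in binary. It stands for a new variable $t$ together with
$\Pow_c(s,t)$.

\paragraph{Lists.}
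Let $1\le N\le\infty$ and $\alpha,\alpha'\ge1$, where $\alpha=\alpha'=1$
if $N$ is finite. With new variables $\ell,\ell'$, define
$\All_N^{\alpha,\alpha'}(s,t)$ as
\[
\begin{array}{ll}
 \rho(\ell)=s\cons\ell\;\wedge\;\rho(\ell')=t\cons\ell'\;\wedge\;
 \ell[N]\subseteq\ell'[N] & \text{if } N<\infty,\\[1mm]
 \ell=s\cons\ell[\alpha]\;\wedge\;\ell'=t\cons\ell'[\alpha']\;\wedge\;
 \ell\subseteq\ell' & \text{if } N=\infty.
\end{array}
\]
Call a hole \emph{unused} by $(\sigma,\rho)$ if it occurs in no tree
$z[n]$ with $z$ in the domain of $\sigma$.

\begin{lemma}\label{lem:all}
Every solution of $\All_N^{\alpha,\alpha'}(s,t)$ satisfies
$s[\alpha n]\subseteq t[\alpha'n]$ for all $n<N$. Conversely, a pair
which satisfies these inclusions and has infinitely many unused holes
extends to a solution, after changing $\rho$ on at most two unused holes.
Moreover:
\begin{enumerate}
\item If $N<\infty$ and all $s[n]$, $t[n]$ are finite, the new values are
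finite.
\item If $N=\infty$ and the sequences $s[n]$, $t[n]$ consist of rational
trees and are eventually constant, the new values are rational.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite $N$ the links give
$\ell[N]=s[N-1]\cons\cdots\cons s[0]\cons\ell[0]$, and similarly for
$\ell'$. The inclusions follow. For the converse, assign two unused holes
to $\ell,\ell'$ and let the links define $\rho$ on them. Under the
hypothesis of (1), all $\ell[i]$ and $\ell'[i]$ are finite.

For $N=\infty$ the first equation holds iff $\ell[0]$ is the infinite
list $s[0]\cons s[\alpha]\cons s[2\alpha]\cons\cdots$, and similarly for
$\ell'$. This gives both directions. Under the hypothesis of (2), every
$\ell[i]$ and $\ell'[i]$ is an eventually constant list of rational
trees, and hence rational.
\end{proof}

Call a sequence of shapes $S=(S_0,S_1,\dots)$ \emph{descending} if
$S_{n+1}\subseteq S_n$ for all $n$. The shapes $|z[n]|$ always form such
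a sequence. There is no other restriction on them.

\begin{lemma}\label{lem:realise}
Given descending sequences $S^z$ for finitely many variables $z$, there
is a pair $(\sigma,\rho)$ with infinitely many unused holes and
$|z[n]|=S^z_n$ for all $z,n$. If the given sequences consist of rational
trees and are eventually constant, then the same can be achieved for the
sequences $z[n]$.
\end{lemma}

\begin{proof}
We name each hole by its future. For a descending $S$ and a position
$\pi$ of $S_0$, the sequences $S/\pi=(S_0/\pi,S_1/\pi,\dots)$ and
$S^+=(S_1,S_2,\dots)$ are descending. Let $C$ be the closure of the given
sequences under these operations. It is countable. Choose distinct holes
$v_S$ for the $S\in C$ with $S_0=\bullet$, leaving infinitely many holes
aside. For $S\in C$, obtain the tree $\widehat S$ from $S_0$ by putting
$v_{S/\pi}$ at each position $\pi$ of a hole. Then
$\widehat S/\pi=\widehat{S/\pi}$ for all positions $\pi$.

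Set $\rho(v_S)=\widehat{S^+}$. Since $(S/\pi)^+=S^+/\pi$, we get
$\rho(\widehat S)=\widehat{S^+}$ for all $S\in C$. So
$\sigma(z)=\widehat{S^z}$ has the required shapes. Under the additional
hypothesis, all members of $C$ take their entries from one finite set and
are constant from one index on. Then $C$ is finite, every $\widehat S$ is
rational, and the sequences $z[n]$ are eventually constant.
\end{proof}

\begin{definition}[Lossy System]
A \emph{lossy system} $\Sys$ has a finite set $Q$ of states and a stack
alphabet $\Gamma=\{1,\dots,g\}$ with $g\ge1$. Its \emph{configurations}
are the triples in $Q\times\mathbb N\times\Gamma^*$. It has a
\emph{start} $(q_0,m_0,\eps)$, a \emph{target} $(q_1,m_1,\eps)$, and
finitely many \emph{rules}
\[
   (p,\alpha n+\beta,u)\to(q,\alpha'n+\beta',u')\qquad(0\le n<N),
\]
where $u,u'\in\Gamma\cup\{\eps\}$, $\beta,\beta'\in\mathbb N$, and
$N,\alpha,\alpha'$ are as above. The rule permits the steps
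$(p,\alpha n+\beta,uw)\to(q,\alpha'n+\beta',u'w)$ for all $n<N$ and
$w\in\Gamma^*$. In addition, every \emph{loss} $(q,m+1,w)\to(q,m,w)$ is a
step. An \emph{invariant} is a set of configurations which is closed
under steps, contains the start, and omits the target.
\end{definition}

The constraint $\phi_\Sys$ has variables $x_q$ and
$x_{q,0},\dots,x_{q,g}$ for each state $q$. We write $x_{q,\eps}$ for
$x_q$. It is the conjunction of
\[
\begin{array}{ll}
 x_q=x_{q,0}\cons x_{q,1}\cons\cdots\cons x_{q,g} &
   \text{for each state } q,\\[1mm]
 \All_N^{\alpha,\alpha'}(x_{p,u}[\beta],\,x_{q,u'}[\beta']) &
   \text{for each rule},\\[1mm]
 b\subseteq x_{q_0,0}[m_0]\;\wedge\;x_{q_1,0}[m_1]=a .
\end{array}
\]
It can be computed in polynomial time, with all numbers in binary. Let
$\pi_i$ be the position of the component $t_i$ in
$t_0\cons\cdots\cons t_g$. For a tree $t$ put
\[
 \Mark(t)=\{\gamma_1\cdots\gamma_l\in\Gamma^*\mid
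 \text{$t$ has $a$ at position }
 \pi_{\gamma_1}\cdots\pi_{\gamma_l}\pi_0\}.
\]
If $s\subseteq t$, then $\Mark(s)\supseteq\Mark(t)$. For
$K\subseteq\Gamma^*$ we write $u^{-1}K=\{w\mid uw\in K\}$.

\begin{lemma}\label{lem:sound}
For every solution of $\phi_\Sys$, the set
$J=\{(q,m,w)\mid w\notin\Mark(x_q[m])\}$ is an invariant.
\end{lemma}

\begin{proof}
Closure under losses follows from $x_q[m+1]\subseteq x_q[m]$. If
$(p,m,u)\to(q,m',u')$ is an instance of a rule, then
$x_{p,u}[m]\subseteq x_{q,u'}[m']$ by Lemma~\ref{lem:all}. Hence
$u^{-1}\Mark(x_p[m])\supseteq u'^{-1}\Mark(x_q[m'])$, which is closure
under this instance. The last line of $\phi_\Sys$ puts the start into
$J$, since $b\not\subseteq a$, and excludes the target.
\end{proof}

For the converse we must say how far the trees extend. Given an invariant
$J$, let $K_{q,m}=\{w\mid(q,m,w)\notin J\}$. A \emph{frame} for $J$ is a
chain $D_0\subseteq D_1\subseteq\cdots$ of nonempty prefix-closed subsets
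of $\Gamma^*$ such that $K_{q,m}\subseteq D_m$ for all $q,m$, and
$u^{-1}D_m=u'^{-1}D_{m'}$ for all rule instances $(p,m,u)\to(q,m',u')$.
The constant chain $\Gamma^*$ is always a frame.

\begin{lemma}\label{lem:complete}
If $\Sys$ has an invariant $J$, then $\phi_\Sys$ is satisfiable.
Moreover:
\begin{enumerate}
\item If all rules have $N<\infty$ and $J$ has a frame of finite sets,
then $\phi_\Sys$ is finitely satisfiable.
\item If all rules have $N=\infty$, the counter is bounded in $J$, and
all $K_{q,m}$ are regular, then $\phi_\Sys$ is rationally satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
For prefix-closed $D$ and $K\subseteq D$, define a shape $T(D,K)$
corecursively. If $D$ is empty, it is $\bullet$. Otherwise it is
$t_0\cons\cdots\cons t_g$, where $t_\gamma=T(\gamma^{-1}D,\gamma^{-1}K)$
for $\gamma\in\Gamma$, and $t_0$ is $a$ if $\eps\in K$ and $\bullet$ if
not. Enlarging $D$ and $K$ only adds function symbols.

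Take the given frame in case (1), and the constant frame otherwise. As
$J$ is closed under losses, $K_{q,m}$ grows with $m$. So the shapes
$T(D_m,K_{q,m})$ descend, and Lemma~\ref{lem:realise} gives a pair with
$|x_q[m]|=T(D_m,K_{q,m})$. Assign the components of $\sigma(x_q)$ to the
variables $x_{q,i}$. The first and last lines of $\phi_\Sys$ then hold.

For a rule instance $(p,m,u)\to(q,m',u')$ we have
$u^{-1}K_{p,m}\supseteq u'^{-1}K_{q,m'}$, because $J$ is closed under
steps. Together with $u^{-1}D_m=u'^{-1}D_{m'}$ this gives
$x_{p,u}[m]\subseteq x_{q,u'}[m']$. Lemma~\ref{lem:all} now extends the
pair to a solution, one rule at a time. In case (1) all shapes
$T(D_m,K_{q,m})$ are finite. In case (2) they are rational, and
$K_{q,m}=\Gamma^*$ for large $m$. The additional claims of
Lemmas~\ref{lem:all} and~\ref{lem:realise} finish the proof.
\end{proof}

\section{Hardness and Undecidability}
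\label{sec:hardness}

\paragraph{Finite Trees.}
A \emph{countdown game} consists of a finite set of nodes, a set of moves
$(s,d,s')$ between nodes with durations $d\ge1$, an initial node $s_0$,
and a number $C$. Numbers are in binary. The first player wins from
$(s,c)$ iff $c=0$, or there is a $d\le c$ such that some move $(s,d,s')$
exists and she wins from $(s',c-d)$ for all such moves. Deciding whether
she wins from $(s_0,C)$ is EXPTIME-complete \cite{JLS}.

\begin{proposition}\label{prop:game}
From a countdown game one can compute in polynomial time a lossy system
$\Sys$ such that $\phi_\Sys$ is unsatisfiable if the first player wins,
and finitely satisfiable otherwise.
\end{proposition}

\begin{proof}
We may assume that there is a move and that no duration exceeds $C$. The
system traverses a strategy depth first, keeping the elapsed time in the
counter. Its states include the nodes and a state $\ret$. Every node $s$
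has the rule $(s,C,\eps)\to(\ret,C,\eps)$, with $N=1$. For each pair
$(s,d)$ whose moves lead to $s_1,\dots,s_l$, where $l\ge1$, take new
stack symbols $\gamma_1,\dots,\gamma_l$ of \emph{weight} $d$. Put
$p_0=s$ and $p_l=\ret$, take new states $p_1,\dots,p_{l-1}$, and add for
$1\le i\le l$ the rules
\[
 (p_{i-1},n,\eps)\to(s_i,n+d,\gamma_i),\qquad
 (\ret,n+d,\gamma_i)\to(p_i,n,\eps)\qquad(n\le C-d).
\]
The start is $(s_0,0,\eps)$ and the target is $(\ret,0,\eps)$.

Let $\wt(w)$ be the total weight of $w$. For configurations $(q,m,w)$,
the difference $m-\wt(w)$ is preserved by rules and decreased by losses.
It is $0$ at the start and at the target, so a run between them has no
loss.

For $m\le C$ and any $w$, the first player wins from $(s,C-m)$ iff there
is a run without losses from $(s,m,w)$ to $(\ret,m,w)$ which never pops
from $w$. This follows by induction on $C-m$. For $m=C$ both sides hold.
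For $m<C$ the run must first push the symbol $\gamma_1$ of some $(s,d)$
with $m+d\le C$. Each $\gamma_i$ can only be popped in state $\ret$ with
counter $m+d$, and for $i<l$ the only rule available afterwards pushes
$\gamma_{i+1}$. So the run exists iff for some such $d$ the corresponding
runs from all $(s_i,m+d,\gamma_iw)$ exist.

Thus the target is reachable iff the first player wins. In that case
there is no invariant, and $\phi_\Sys$ is unsatisfiable by
Lemma~\ref{lem:sound}. Otherwise, the configurations from which the
target is unreachable form an invariant $J$. Every $(q,m,w)\notin J$ has
$\wt(w)\le m$. Hence the finite sets $D_m=\{w\mid\wt(w)\le m\}$ form a
frame, and Lemma~\ref{lem:complete}(1) applies.
\end{proof}

\paragraph{Infinite Trees.}
Let $M$ be a deterministic two-counter machine, started with both
counters zero, which stops only in its states $\acc$ and $\rej$. An
instruction either increments a counter, or tests a counter and
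decrements it if it is positive. Acceptance and rejection are both
$\Sigma^0_1$-complete, and no decidable set separates the accepting from
the rejecting machines, since such machines simulate Turing machines
\cite{Minsky}.

We first turn $M$ into a terminating procedure on pairs $(p,v)$, where
$v\ge1$ and $p$ is a state of $M$ or one of two new states $\init$ and
$\pass$.
\begin{itemize}
\item From $(\init,v)$, keep $v$ and go to the initial state of $M$ if
$v$ is coprime to $6$, and to $\pass$ otherwise.
\item From $(p,v)$ with $p$ a non-stopping state of $M$, go to
$(\pass,v)$ if $5$ does not divide $v$. Otherwise execute the instruction
of $p$ on the exponents of $2$ and $3$ in $v$, and divide by $5$.
\end{itemize}
Started in $(\init,v)$, the procedure ends in a state
$\out(v)\in\{\acc,\rej,\pass\}$. If $\out(v)\ne\pass$, then $M$ stops in
$\out(v)$. If $M$ stops after $t$ steps, then $\out(5^t)\neq\pass$.

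The next move depends only on $e=(p,c)$, where $v=30n+c$ and
$1\le c\le30$. It leads to $(q_e,\kappa_ev)$ for a state $q_e\ne\init$
and a factor
$\kappa_e\in\{1,\frac15,\frac25,\frac35,\frac1{10},\frac1{15}\}$. Both
$30\kappa_e$ and $c\kappa_e$ are positive integers.

The lossy system $\Sys_M$ has the states $p$ of the procedure and copies
$p^o$ of them for $o\in\{\pass,\rej\}$. Its stack symbols are the moves
$e$ and a symbol $\#$. Its rules are those of Figure~\ref{fig:rules}, all
with $N=\infty$. The start is $(\init,1,\eps)$ and the target is
$(\init,2,\eps)$.

\begin{figure}[htb]
\centering
\fbox{$\begin{array}{lrcl}
\text{(Run)} & (p,\;30n+c,\;\eps)&\to&(q_e,\;\kappa_e(30n+c),\;e)\\[1.5mm]
\text{(Turn)} & (o,\;n,\;\eps)&\to&(o^o,\;n,\;\eps)\\[1.5mm]
\text{(Undo)} & (q_e^o,\;\kappa_e(30n+c),\;e)&\to&(p^o,\;30n+c,\;\eps)\\[1.5mm]
\text{(Pass)} & (\init^{\pass},\;n,\;\eps)&\to&(\init,\;n+1,\;\#)\\[1.5mm]
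\text{(Reject)} & (\init^{\rej},\;n,\;\eps)&\to&(\init,\;n+1,\;\eps)\\[1.5mm]
\text{(Pop)} & (\init,\;n+1,\;\#)&\to&(\init,\;n,\;\eps)
\end{array}$}
\caption{The Rules of $\Sys_M$, for Moves $e=(p,c)$ and
$o\in\{\pass,\rej\}$}
\label{fig:rules}
\end{figure}

\begin{proposition}\label{prop:machine}
Let $\phi_M$ be the constraint of $\Sys_M$.
\begin{enumerate}
\item If $M$ accepts, then $\phi_M$ is rationally satisfiable.
\item If $M$ rejects, then $\phi_M$ is unsatisfiable.
\item If $M$ does not stop, then $\phi_M$ is satisfiable but not
rationally satisfiable.
\end{enumerate}
\end{proposition}

\begin{proof}
A \emph{round} begins when (Run) is applied to a configuration
$(\init,v,\#^j)$, and ends with (Pass) or (Reject). In between, the stack
is $e_l\cdots e_1\#^j$, where $e_1,\dots,e_l$ is a path of moves from
$\init$ to the current state, ignoring its superscript. If $m$ is the
counter, the quotient $m/(\kappa_{e_1}\cdots\kappa_{e_l})$ is initially
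$v$. It is preserved by (Run), (Turn) and (Undo), and strictly decreased
by losses. All factors are at most $1$, so $m\le v$ until the round ends.

No move enters $\init$. So just before the last rule of a round the
configuration is $(\init^o,v',\#^j)$ with $v'\le v$. If $v'=v$, then
there was no loss, and therefore $o=\out(v)$. Conversely, if
$\out(v)\ne\acc$, then a round without losses exists. It follows that
\begin{equation}\label{eq:climb}
 \text{$(\init,v,\#^{v-1})$ is reachable if $\out(v')=\pass$ for all
 $1\le v'<v$.}
\end{equation}
By (Pop), moreover,
\begin{equation}\label{eq:fall}
 \text{the target is reachable from $(\init,v+1,\#^{v-1})$.}
\end{equation}

Suppose that $M$ rejects, and let $v$ be least with $\out(v)=\rej$. Then
(\ref{eq:climb}), one further round and (\ref{eq:fall}) lead to the
target. Lemma~\ref{lem:sound} gives (2).

Suppose that $M$ does not reject. Let $A$ be the least $v$ with
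$\out(v)=\acc$, or $\infty$ if there is none. We claim that every
reachable configuration in state $\init$ has the form $(\init,v,\#^j)$
with $v\le\min(A,j+1)$. This holds at the start, and is preserved by
losses and by (Pop). A round with a loss ends with a counter of at most
$v$ and at least $j$ symbols $\#$. A round without losses has
$\out(v)=\pass$, so $v<A$, and it ends in $(\init,v+1,\#^{j+1})$. This
proves the claim. The reachable configurations therefore form an
invariant, and $\phi_M$ is satisfiable by Lemma~\ref{lem:complete}.

If $M$ accepts, then $A$ is finite and bounds the counter in all
reachable configurations. These are then the reachable configurations of
an ordinary pushdown system with states $Q\times\{0,\dots,A\}$. The
reachable stack contents of a pushdown system in a given state form a
regular language \cite{Buchi}. So Lemma~\ref{lem:complete}(2) gives (1).

Finally, suppose that $M$ does not stop and that $\phi_M$ has a rational
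solution. The list $\ell'$ of the rule (Pop) has the elements
$x_\init[0],x_\init[1],\dots$, so these take finitely many values. The
sets $\Mark(x_\init[v])$ grow with $v$, and hence
$\Mark(x_\init[v])=\Mark(x_\init[v+1])$ for some $v\ge1$. The invariant
of Lemma~\ref{lem:sound} contains $(\init,v,\#^{v-1})$ by
(\ref{eq:climb}). It then also contains $(\init,v+1,\#^{v-1})$, which
contradicts (\ref{eq:fall}). This proves (3).
\end{proof}

We can now state our main results. In both, hardness holds already for
constraints made of equations, one strong atom and one weak atom, over
one binary symbol and one constant.

\begin{theorem}[Finite Trees]\label{thm:finite}
Finite satisfiability of constraints with one strong atom is
EXPTIME-complete.
\end{theorem}

\begin{proof}
Use Propositions~\ref{prop:upper} and~\ref{prop:game}, and the closure of
EXPTIME under complement.
\end{proof}

\begin{theorem}[Infinite Trees]\label{thm:infinite}
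For constraints with one strong atom, satisfiability is
$\Pi^0_1$-complete and rational satisfiability is $\Sigma^0_1$-complete.
No decidable set contains all the rationally satisfiable ones and none of
the unsatisfiable ones.
\end{theorem}

\begin{proof}
Hardness and inseparability follow from Proposition~\ref{prop:machine}.

Rational assignments can be enumerated as finite graphs. To check an
atom, traverse the two graphs in parallel, and for a strong atom also
test that the subtrees found opposite the same hole are equal. So
rational satisfiability is in $\Sigma^0_1$.

For satisfiability, form a first-order sentence from $\phi$. Read its
variables as constants and $\subseteq$ as a relation symbol, and replace
$x\strong y$ by $x=h(y)$ for a new function symbol $h$. Add axioms saying
that the finitely many constructors in $\phi$ are injective and have
disjoint ranges, and that for each of them
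\[
 h(f(\bar u))=f(h(\bar u)),\qquad
 u\subseteq f(\bar v)\to\exists\bar u\,
 \bigl(u=f(\bar u)\wedge\textstyle\bigwedge_i u_i\subseteq v_i\bigr).
\]
A solution of $\phi$ makes the set of trees a model. Conversely, take a
countable model. Unfold each element $d$ along the constructors into a
tree $t_d$, giving distinct holes to the elements outside their ranges.
On these holes define $\rho(t_d)=t_{h(d)}$. Induction on the length of
positions shows that this identity holds for all $d$, and that
$d\subseteq d'$ implies $t_d\subseteq t_{d'}$. So the unfoldings of the
constants solve $\phi$. Satisfiability of first-order sentences is in
$\Pi^0_1$.
\end{proof}

\section{Outlook}
\label{sec:outlook}

Over finite trees, weak subsumption can be combined with every decidable
fragment of semi-unification, and for the uniform fragment the
combination costs exponential time. Over rational and arbitrary trees one
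strong constraint makes it undecidable. By
Theorem~\ref{thm:transfer}, undecidability over arbitrary trees depends
on strong parts without a finite solution. A type checker can therefore
permit one strong constraint if it first applies the polynomial test of
\cite{KMNS} to the strong part and rejects the input when that test
fails.

Two questions remain. First, Lemma~\ref{lem:transfer} fails for rational
trees, as the example in the introduction shows. We do not know whether
rational satisfiability is decidable when the strong part is finitely
satisfiable. Second, Lemma~\ref{lem:realise} uses an unbounded supply of
holes, while one hole suffices for weak constraints. We have not
determined the complexity of mixed constraints over a fixed finite set of
holes.

\end{document}
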